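# Superlinear Convergence of Dispersion Branching on Dual Decomposition of Decoupled Stochastic Mixed-Integer Programs with a Unique Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Dandurand branch on the first-stage variable whose Dantzig-Wolfe columns are most dispersed, and they cut at the master solution. We ask how fast this rule closes the duality gap of a fixed, bounded problem with $n$ continuous first-stage variables. We assume exact node bounds and a unique optimal first-stage solution. The rate is then always at least linear in the depth. It is superlinear if fixing the integer variables decouples the continuous first-stage variables, because the branching points then obey the error inequality of the secant method. In that case a tree with $O((\log\log(1/\epsilon))^n)$ nodes certifies a gap of $\epsilon$, whereas bisection can need $\Omega(\log(1/\epsilon))$ nodes. If in addition the recourse is pure integer and the continuous variables have nonzero costs, then $O(\log\log(1/\epsilon))$ nodes suffice, and for $n\ge2$ the worst-case order of convergence is exactly $2^{1/n}$. The hidden constants depend on the instance.

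**Keywords** stochastic mixed-integer programming · dual decomposition · branch-and-bound · superlinear convergence

**Mathematics Subject Classification** 90C11, 90C15, 90C26, 90C57

## 1 Introduction

Dual decomposition bounds a stochastic mixed-integer program (SMIP) by convexifying each scenario separately, and it relies on branching to remove the remaining gap. We consider SMIPs of the form

$$
z^*=\min_{x,y_j}\Big\{\sum_{j=1}^N p_j\,(c^Tx+d_j^Ty_j)\ :\ (x,y_j)\in G_j,\ j=1,\dots,N\Big\}. \tag{1}
$$

The probabilities $p_j$ are positive. Each $G_j$ is a bounded set defined by linear constraints and integrality restrictions, including those of the first stage. The vector $x$ has $n_1$ components, of which $n\ge1$ are continuous.

Carøe and Schultz [4] introduced a branch-and-bound method for (1) that branches on $x$ only. Kim and Dandurand [11] improved it by cutting at the Dantzig-Wolfe master solution and selecting the variable by a dispersion measure. We call their rule *dispersion branching*. They prove finite termination for every tolerance $\epsilon>0$, by an argument that yields $O(\epsilon^{-n})$ nodes. Yet their experiments with $\epsilon=10^{-6}$ produced small trees. Among recent work, Dey, Molinaro, and Xu [5] bound the tree size of dual decomposition on random binary packing problems, and Zhang and Jiang [16] close the gap with nonlinear regularizers.

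Cutting at the solution of a relaxation goes back to Falk and Soland [7] and is known as $\omega$-subdivision. Its theory has concentrated on convergence (e.g., [12]), and [9] proves convergence of spatial branching for separable piecewise linear objectives. Finite algorithms exist for special classes, including separable concave programs [15], problems with extreme-point solutions [3], and pure integer recourse with a fixed technology matrix [2]. The last class overlaps with ours, and the algorithm of [2] obtains finiteness by locating the discontinuities of the recourse function. Studies of the cluster problem [6,10,14] use a different notion of convergence order, namely the rate at which the relaxation error vanishes with the diameter of a box. We know of no earlier superlinear rate for a branching process of this kind.

In this work we ask how fast dispersion branching converges, with the rule left unchanged. We find that on a broad class it behaves like the secant method. We call (1) *decoupled* if, once the integer variables are fixed, the constraints of each $G_j$ split into blocks that share no continuous variable, and each block contains at most one continuous first-stage variable. Single-period capacity models with integer assignments and continuous overflow variables are examples. Decoupling does not make the recourse functions separable: every concave piecewise linear function on a box arises in this way.

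Our contributions are the following. The upper bounds assume exact node bounds and a unique optimal $x$, and they concern the tree needed to certify an absolute gap $\epsilon$. Logarithms are to base 2 unless indicated, and $\varphi=(1+\sqrt5)/2$.

- For every such SMIP, the tree has depth $O(\log(1/\epsilon))$ and $O(\log^n(1/\epsilon))$ nodes (Theorem 1). One coupling constraint can make the depth bound tight.
- For decoupled SMIPs, the depth is at most $n\log_\varphi\log(1/\epsilon)+O(1)$, and there are $O((\log\log(1/\epsilon))^n)$ nodes (Theorem 2).
- If the recourse is also pure integer and the continuous variables have nonzero costs, the depth is at most $n\log\log(1/\epsilon)+O(1)$, and there are $O(\log\log(1/\epsilon))$ nodes (Theorem 3). Both bounds are attained for every $n\ge2$, including the coefficient $n$.

The hidden constants depend on the instance, and thus possibly on $N$. The leading coefficients of the last two depth bounds depend only on $n$.

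Section 2 states the rule and the assumptions, and Section 3 proves the rates. Section 4 shows that a rounding heuristic achieves them without prior knowledge of $z^*$. Section 5 gives instances whose branching points can be computed in closed form, and Section 6 lists open questions.

## 2 Dispersion Branching in the Dual Decomposition

### 2.1 Branching Rule

A node is a box $B=\prod_i[L_i,U_i]$. The root box $B^0$ contains the first-stage part of every $G_j$ and has integer bounds on the integer variables. Let $D\ge1$ bound its side lengths. The Lagrangian dual bound at $B$ equals the value of the Dantzig-Wolfe master problem [4,11]

$$
z(B)=\min\Big\{\sum_{j}p_j\sum_l\alpha_j^l\,(c^Tx_j^l+d_j^Ty_j^l)\ :\ \sum_l\alpha_j^lx_j^l=\hat x,\ \ \sum_l\alpha_j^l=1\ \ \forall j\Big\}. \tag{2}
$$

The minimum is over $\hat x$ and over finite families of *columns* $(x_j^l,y_j^l)\in G_j$ with $x_j^l\in B$ and weights $\alpha_j^l>0$. We assume that (2) is solved exactly, and any optimal solution may be returned. Its dispersions are

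$$
\rho_i=\sum_j\sum_l p_j\alpha_j^l\,|x_{ij}^l-\hat x_i|,\qquad \rho=\max_i\rho_i .
$$

Deviations above and below a mean balance each other, which gives [11, Proposition 1]

$$
\rho_i\le2\min\{\hat x_i-L_i,\ U_i-\hat x_i\}. \tag{3}
$$

The rule is that of [11, Algorithm 4] with $\epsilon_{\rm BB}=0$. If an integer component of $\hat x$ is fractional, one such component is branched on in the usual way. Otherwise the rule takes an index $i$ with $\rho_i=\rho$ and creates the children $x_i\le\hat x_i$ and $x_i\ge\hat x_i$. When $\rho>0$, the branching interval of each child is shorter than that of the parent by at least $1$ if $x_i$ is integer, and by at least $\rho/2$ if $x_i$ is continuous.

For $0<\epsilon\le1/4$, an *$\epsilon$-tree* is a tree generated by this rule in which every branched node satisfies

$$
z(B)\le z^*\quad\text{and}\quad\rho>\epsilon .
$$

This notion covers two stopping criteria, up to a constant factor in $\epsilon$.

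- To raise the global lower bound to $z^*-\epsilon$, one must branch exactly the nodes with $z(B)<z^*-\epsilon$. By Lemma 1 below, this gives an $(\epsilon/C)$-tree.
- Algorithm 4 of [11], run with vertex columns, tolerance $\epsilon$, and an optimal incumbent, gives an $(M\epsilon)$-tree. Here $M$ is the constant of [11, Proposition 2].

All constants below are independent of $\epsilon$, of the choice among optimal solutions of (2), and of tie-breaking.

### 2.2 Pieces and Assumptions

Let $f_j(x)=\min\{c^Tx+d_j^Ty:(x,y)\in G_j\}$. If the integer variables of both stages are fixed, the corresponding minimum is a convex piecewise linear function on a polytope. For each integer assignment, cover this polytope by finitely many polytopes $P$ on which the function equals an affine function $g_P$. We call these the *pieces* of scenario $j$. Thus $f_j(x)$ is the least value of $g_P(x)$ over the pieces that contain $x$.

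Every column of an optimal solution of (2) has the least cost possible for its $x$. We can therefore attach it to a piece $P$ of its own integer assignment, with $x\in P$ and cost $g_P(x)$. The column can be moved to any $x'\in P\cap B$, where its cost becomes $g_P(x')$.

**Assumption A.** Problem (1) has a unique optimal first-stage solution $x^*$.

A piece $P$ of scenario $j$ is *active* if $x^*\in P$ and $g_P(x^*)=f_j(x^*)$. A column is active if its piece is. Let $\beta_j$ be the total weight of the inactive columns of scenario $j$, and let $\beta=\max_j\beta_j$.

**Assumption B.** The pieces can be chosen so that every active piece is a box, that is, a product of closed and possibly degenerate intervals.

Decoupled problems satisfy Assumption B. For fixed integer variables their cost is a sum of univariate piecewise linear functions on intervals, so all pieces can be taken to be boxes. The assumption survives the addition of first-stage inequalities that are slack at $x^*$: subdivide the pieces along the boundary of a small cube centered at $x^*$.

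In the proofs of Sections 3 and 4 we translate $x$ and subtract constants so that $x^*=0$ and $f_j(0)=0$ for all $j$. Hence $z^*=0$. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_i$ for the unit vectors.

## 3 Rates of Convergence

### 3.1 Linear Rate for General Problems

We first show that the dispersion controls the error in $\hat x$, the weight of the inactive columns, and the gap. The argument is an exact penalty estimate based on Hoffman's theorem [8]: the distance from a point to a nonempty polyhedron is at most a constant times the point's constraint violation.

**Lemma 1** *Under Assumption A there are constants $\kappa>0$ and $C\ge1$ with the following properties.*

*(a) If $P_1,\dots,P_N$ are active pieces, one from each scenario, then $\sum_jp_jg_{P_j}(x)\ge z^*+\kappa\|x-x^*\|$ on $\bigcap_jP_j$.*

*(b) At every node with $z(B)\le z^*$,*

$$
\|\hat x-x^*\|\le C\rho,\qquad \beta\le C\rho,\qquad z^*-z(B)\le C\rho. \tag{4}
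$$

*Proof* For a tuple $\pi=(P_1,\dots,P_N)$ of pieces, let $P_\pi=\bigcap_jP_j$ and $g_\pi=\sum_jp_jg_{P_j}$. Set $\chi_\pi=0$ if all its pieces are active, and $\chi_\pi=1$ otherwise.

On $P_\pi$ we have $g_\pi\ge\sum_jp_jf_j$, and this sum is positive except at $0$. If $0\in P_\pi$ and $\chi_\pi=1$, then $g_\pi(0)>0$ as well. There are finitely many tuples and vertices, so some $\kappa>0$ satisfies

$$
g_\pi(x)\ge\kappa(\|x\|+\chi_\pi) \tag{5}
$$

at every vertex of every $P_\pi$. The left side is affine and the right side is convex, so (5) holds throughout $P_\pi$. This proves (a).

Now let $x\in B^0$ and $x_j\in P_j$, and put $\Delta=\sum_j\|x_j-x\|$. We claim that, for a constant $\Lambda$,

$$
\sum_jp_jg_{P_j}(x_j)+\Lambda\Delta\ \ge\ \kappa(\|x\|+\chi_\pi). \tag{6}
$$

If $P_\pi$ is empty, then $\Delta$ is bounded away from zero by compactness, and the other terms are bounded. If not, Hoffman's theorem gives $x'\in P_\pi$ with $\|x'-x\|=O(\Delta)$. Then also $\|x'-x_j\|=O(\Delta)$, and (6) follows from (5) at $x'$.

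Draw one column from each scenario independently, with probabilities $\alpha_j^l$, and apply (6) with $x=\hat x$. The expectation of $\Delta$ is at most $n_1\rho/\min_jp_j$, and that of $\chi_\pi$ is at least $\beta$. Therefore

$$
-z(B)+\kappa\|\hat x\|+\kappa\beta\ \le\ \Lambda n_1\rho/\min_jp_j .
$$

The three terms on the left are nonnegative, which proves (b). □

By (3) and (4), a continuous cut removes a length at least proportional to its distance from $x^*$. This already gives a linear rate, although the rule has no explicit safeguard against unbalanced cuts.

**Theorem 1** *Under Assumption A, every $\epsilon$-tree has depth $O(\log(1/\epsilon))$ and $O(\log^n(1/\epsilon))$ nodes.*

*Proof* For continuous $i$, let $\mu_i(B)=\int_{L_i}^{U_i}dt/(|t|+\epsilon)$. At the root, $\mu_i\le2\ln(1+D/\epsilon)$.

Suppose that $B$ is branched on a continuous variable $x_i$. By (3), the interval of each child contains a segment of length $\rho/2$ ending at $\hat x_i$. On that segment, $|t|+\epsilon\le(C+2)\rho$ by (4). So $\mu_i(B)$ is split into two parts, each at least $\omega=1/(2C+4)$. A path contains at most $n_1D$ integer branchings, and the depth bound follows.

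Let $w(B)$ be the sum of the side lengths of $B$ in the integer coordinates. By induction from the leaves, the subtree at $B$ has at most $2^{w(B)}\prod_i\max\{1,\mu_i(B)/\omega\}$ leaves, where the product is over continuous $i$. □

### 3.2 Secant Inequality

Assumptions A and B are in force in this subsection. They allow an active column to slide toward $x^*$ in one coordinate while its other coordinates stay fixed. For a node $B$ and a continuous index $i$, let $s_i$ be the point of $[L_i,U_i]$ nearest to $x_i^*=0$.

**Lemma 2** *Let $x_i$ be continuous.*

*(a) At every feasible node, $-\beta(s_i-L_i)\le\hat x_i-s_i\le\beta(U_i-s_i)$.*

*(b) Let $B'\subseteq B$ be nodes with $L_i\ge0$, and suppose that the solution at $B'$ has $\beta\le1/2$. Then $z(B)\le z(B')-\kappa(L_i'-L_i)/2$, where $L_i'$ is the lower bound of $x_i$ in $B'$.*

*Proof* Suppose that $P_1,\dots,P_N$ are active pieces, each containing a point with $x_i>0$. They are boxes containing $0$, so they all contain $\delta e_i$ for small $\delta>0$. Lemma 1(a) then gives

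$$
\sum_jp_j\,\partial_ig_{P_j}\ge\kappa. \tag{7}
$$

(a) By symmetry it suffices to prove the upper bound. It is trivial if $s_i=U_i$, so let $s_i<U_i$, which implies $s_i\ge0$.

Suppose that every scenario $j$ has an active column with $x_i>s_i$, say of weight $\alpha_j$. Lower its $i$th coordinate by $t/\alpha_j$. For small $t>0$ the column stays in its piece and in $B$. All scenario means become $\hat x-te_i$, and by (7) the objective of (2) falls by at least $\kappa t$. This contradicts optimality.

Hence in some scenario all active columns have $x_i\le s_i$. The mean of that scenario gives $\hat x_i\le s_i+\beta(U_i-s_i)$.

(b) We may assume that $t=(L_i'-L_i)/2$ is positive. In the solution at $B'$, lower the $i$th coordinate of every active column of scenario $j$ by $t/(1-\beta_j)\le2t$. The coordinate remains at least $L_i\ge0$, so the column stays in its piece and lies in $B$. All means fall by $te_i$. Apply (7) to the pieces of least slope $\partial_ig_P$ among those of the moved columns of each scenario. It shows that the objective falls by at least $\kappa t$. □

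Set $\theta=1/(8C)$ and $\rho_0=\theta/(CD)$. Call a branched node of an $\epsilon$-tree *fine* if its branching variable $x_i$ is continuous and $\rho\le\rho_0$. By (4), a fine node has $\beta\le\theta/D\le1/8$.

At a fine node with $\hat x_i\ne s_i$, let $r$ be the distance from $s_i$ to the end of $[L_i,U_i]$ on the side of $\hat x_i$. Let $r'$ be its distance to the other end. We call the node *regular* if $r\le\theta$. All other branched nodes are *irregular*.

**Proposition 1** *At a regular node, $L_i<0<U_i$, and*

$$
\rho\le4\min\{r,r'\},\qquad |\hat x_i|\le4C\,r\min\{r,r'\}. \tag{8}
$$

*Proof* Lemma 2(a) and (4) give $|\hat x_i-s_i|\le C\rho r\le\rho/8$. Since $\rho=\rho_i$, inequality (3) gives both $\rho\le2r$ and

$$
\rho\le2(|\hat x_i-s_i|+r')\le\rho/4+2r'.
$$

This proves the first inequality. As $\rho>0$, both $r$ and $r'$ are positive. So $s_i$ is interior to the interval, which forces $s_i=0$. The second inequality now follows from $|\hat x_i|\le C\rho r$. □

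Thus the error of the new bound is at most a constant times the product of the errors of the two old bounds. This is the error inequality of the secant method [13]. Selecting the largest dispersion is what produces the second factor, because it lets the interval of the branching variable control $\beta$.

It remains to limit the irregular nodes. The main difficulty is a path that drifts slowly away from $x^*$.

**Lemma 3** *There is a constant $K$ such that every path in every $\epsilon$-tree contains at most $K$ irregular nodes.*

*Proof* A path has at most $n_1D$ integer branchings and at most $2nD/\rho_0$ continuous branchings with $\rho>\rho_0$. So the branched nodes that are not fine are bounded in number.

Fix a continuous index $i$. Call a step of the path *outward* if it branches on $x_i$ and enters a child whose interval does not contain the parent's $s_i$. We first bound the number of outward steps. After the first one, the interval excludes $0$, and by symmetry we may take it to be positive. From then on $s_i=L_i>0$, and each outward step replaces $L_i$ by $\hat x_i$. By (3) and (4),

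$$
\hat x_i\ge L_i+\rho/2\ge\Big(1+\frac1{2C}\Big)L_i. \tag{9}
$$

Let $B$ be the node of the second outward step, and let $t$ be its branching point. Then $t\ge\rho/2$, so $-z(B)\le2Ct$. Every later fine node $B'$ has $z(B')\le0$, and Lemma 2(b) gives

$$
t\le L_i'\le(1+4C/\kappa)\,t .
$$

By (9), only a bounded number of outward steps can start in this range. Together with the first paragraph, this bounds the total number of outward steps.

Consider a stretch of the path without outward steps. Along it $s_i$ is constant, and its distances to the two ends do not increase. An irregular fine node that branches on $x_i$ has either $\hat x_i=s_i$ or $r>\theta$.

- The first case makes $s_i$ an endpoint. Branching points are interior by (3), so this case occurs at most once.
- The second case replaces $r$ by $|\hat x_i-s_i|\le\beta D\le\theta$. It occurs at most once for each end.

So each stretch has at most three such nodes. Summing over the stretches and over $i$ completes the proof. □

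### 3.3 Superlinear Rates

**Theorem 2** *Under Assumptions A and B, and in particular for a decoupled problem with a unique optimal first-stage solution, every $\epsilon$-tree has depth at most*

$$
n\log_\varphi\log(1/\epsilon)+O(1)
$$

*and has $O((\log\log(1/\epsilon))^n)$ nodes.*

*Proof* Fix a path and a continuous index $i$, and define $E(t)=\max\{0,-\log(4Ct)\}$. While $L_i<0<U_i$, let $u\le v$ be the two numbers $E(|L_i|)$ and $E(U_i)$ in increasing order. The potential $\Psi=v+u/\varphi$ does not decrease along the path.

Consider a regular node that branches on $x_i$. There $E(r)\ge1$ and $v=E(\min\{r,r'\})$, so (8) gives

$$
\rho\le2^{-v},\qquad E(|\hat x_i|)\ge E(r)+v. \tag{10}
$$

If the path has a later regular node for $x_i$, it must enter the child whose interval contains $0$. If $E(r)=u$, the potential of that child is at least $u+v+v/\varphi=\varphi\Psi$. If $E(r)=v$, it is at least

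$$
2v+u/\varphi=\varphi\Psi+(2-\varphi)(v-u)\ge\varphi\Psi .
$$

At the $k$th regular node for $x_i$ we therefore have $\Psi\ge\varphi^{k-1}$, and $v\ge\Psi/\varphi\ge\varphi^{k-2}$. Since $\rho>\epsilon$, (10) gives $k\le\log_\varphi\log(1/\epsilon)+2$. Summing over $i$ and adding $K$ bounds the depth.

Let $h$ be the depth. At a regular node, the branching interval of exactly one child contains $0$. Call a step to the other child a *departure*. By Proposition 1, a path has at most one departure in each coordinate. A leaf is determined by its choices at the irregular nodes and by the depths of its departures. Hence there are at most $2^K(h+1)^n$ leaves. □

The theorem can be read as a rate. If a node of depth $k$ has gap $z^*-z(B)=\gamma>0$, then it and all its ancestors have $\rho\ge\gamma/C$. Hence, for positive constants $C_1$ and $C_2$,

$$
z^*-z(B)\le C_1\exp(-C_2\,\varphi^{k/n}). \tag{11}
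$$

In this sense the order of convergence is at least $\varphi^{1/n}$. With pure integer recourse and nonzero costs, regular nodes move only one end of each interval, and the order improves to $2^{1/n}$.

**Theorem 3** *Let Assumption A hold. Suppose that all second-stage variables are integer, that every constraint contains at most one continuous variable, and that $c_i\ne0$ for every continuous $x_i$. Then every $\epsilon$-tree has depth at most $n\log\log(1/\epsilon)+O(1)$ and has $O(\log\log(1/\epsilon))$ nodes.*

*Proof* Each integer assignment gives a single piece. It is a box, and $g_P(x)=c^Tx+\text{const}$. Reflect coordinates so that $c_i>0$ for all continuous $i$. Enlarge $C$ so that no side of a piece has an endpoint in $(0,\theta]$.

Suppose that a regular node has $\hat x_i>0$. Then $U_i\le\theta$, and every scenario has a column with $0<x_i\le\theta$. The piece of that column, active or not, extends down to $x_i=0$. Lowering these columns as in Lemma 2(a) reduces the objective by $c_it>0$, a contradiction.

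So every regular node has $\hat x_i<0$ and $r=|L_i|$. By (10), $E(|L_i|)$ at least doubles from one regular node for $x_i$ to the next, and $\rho\le2^{-E(|L_i|)}$. A path therefore has at most $\log\log(1/\epsilon)+1$ regular nodes for each $i$. With Lemma 3, this bounds the depth $h$.

After a departure in coordinate $i$, all columns have $x_i<0$. If every scenario had an active column, their pieces would all contain $-\delta e_i$ for small $\delta>0$. That point would be feasible with cost at most $-c_i\delta<0$, which is impossible. Hence $\beta=1$ at all later feasible nodes, and none of them is fine. A path thus has at most one departure, and there are at most $2^K(h+1)$ leaves. □

## 4 Primal Heuristic

The definition of an $\epsilon$-tree refers to $z^*$, which an algorithm does not know. A variant of the simple rounding heuristic of [11, Section 4.2] removes this dependence. In each scenario, fix the integer variables of both stages at an assignment of largest total weight among the columns. Then solve the linear program that remains of (1).

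We combine it with best-bound search by repeating three steps.

1. Select a leaf $B$ of least bound.
2. Run the heuristic at $B$, and update the incumbent value $z_{\rm UB}$ if possible.
3. Stop if $z_{\rm UB}-z(B)\le\epsilon$. Otherwise branch on $B$ and solve (2) at both children.

**Proposition 2** *Under Assumption A and for all sufficiently small $\epsilon>0$, this search generates an $(\epsilon/C)$-tree and returns an exactly optimal solution. Theorems 1–3 therefore bound its total number of nodes, under their respective assumptions.*

*Proof* The leaves cover the feasible set, so the selected leaf has $z(B)\le0$. Let $V$ bound the number of feasible integer assignments of a scenario.

If $\rho<1/(CV)$, then $\beta<1/V$. The heaviest assignment of each scenario then carries an active column, so the heuristic gives $z_{\rm UB}=0$. If $B$ is still branched, then $z(B)<-\epsilon$, and $\rho>\epsilon/C$ by (4). Thus for $\epsilon<1/V$ every branched node has $\rho>\epsilon/C$, and the search stops by Theorem 1.

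At termination $z_{\rm UB}\le\epsilon$. The heuristic has finitely many possible values, so $z_{\rm UB}=0$ for small $\epsilon$. □

## 5 Exactly Solvable Instances

Each instance below has two scenarios of probability $1/2$ and satisfies Assumption A. A node with $z(B)<z^*$ cannot be fathomed by bound or by optimality. An infinite path of such nodes therefore rules out termination at zero tolerance. We write $F_1=F_2=1,\ F_3=2,\dots$ for the Fibonacci numbers.

### 5.1 Capacity Problem with Golden-Ratio Order

Capacities $x\in[0,3]^2$ of two resources are bought at unit cost. In scenario $j$, a job needs either one unit of resource $j$ or three units of the other resource. It may be rejected at cost 3. With binary assignment variables, the instance satisfies the assumptions of Theorem 3. The optimum is $x^*=(1,1)$ with $z^*=2$, and every point with $x_1<1$ or $x_2<1$ costs at least $5/2$.

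**Proposition 3** *On this instance, dispersion branching generates an infinite path whose node of depth $k$ has bound $2-4/(3^{F_{k+3}}-1)$.*

*Proof* Consider $B=[1-a,3]\times[1-b,3]$ with $a,b\in(0,1]$. Let $Q_j\in\{0,3\}$ be the recourse cost, let $t=ab/(2+a+b)$, and define

$$
\ell_1(x)=1-x_1-\frac{a(x_2-1+b)}{2+b},\qquad \ell_2(x)=1-x_2-\frac{b(x_1-1+a)}{2+a}.
$$

The only common zero of $\ell_1$ and $\ell_2$ is $(1-t,1-t)$. The equations $\lambda_1+\lambda_2b/(2+a)=1$ and $\lambda_1a/(2+b)+\lambda_2=1$ have a solution in $(0,1)^2$. For this solution, $x_1+x_2+\lambda_1\ell_1+\lambda_2\ell_2$ is identically $2-2t$. So the objective of (2) equals

$$
2-2t+\sum_j\sum_l\alpha_j^l\big(\tfrac12Q_j-\lambda_j\ell_j\big)(x_j^l).
$$

On $B$ we have $\ell_j\le1$, and $\ell_j\le0$ wherever $Q_j=0$. Every summand is therefore nonnegative. It vanishes only at $(1,1-b)$ and $(1-a,3)$ for $j=1$, and only at $(1-a,1)$ and $(3,1-b)$ for $j=2$. The two means agree exactly when the second points have weights $t/a$ and $t/b$. Hence $z(B)=2-2t$ and $\hat x=(1-t,1-t)$, with

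$$
\rho_1=\frac{2a(2+a)(1+b)}{(2+a+b)^2},\qquad \rho_2=\frac{2b(2+b)(1+a)}{(2+a+b)^2}.
$$

The function $a(2+a)/(1+a)$ is increasing. So in the child containing $x^*$, the larger of $a$ and $b$ is replaced by $t$. Finally,

$$
1+\frac2t=\Big(1+\frac2a\Big)\Big(1+\frac2b\Big).
$$

Both factors equal 3 at the root, so at depth $k$ they are $3^{F_{k+1}}$ and $3^{F_{k+2}}$. □

The instance also shows why a heuristic is needed. Every node off this path has $x_1<1$ or $x_2<1$ throughout. Without a heuristic, Algorithm 4 of [11] therefore ends with $z_{\rm UB}\ge5/2$ for every positive tolerance.

### 5.2 Instances of Order $2^{1/n}$

**Proposition 4** *For every $n\ge2$ there is an instance satisfying the assumptions of Theorem 3 on which dispersion branching generates an infinite path with the following property. Both $z^*-z(B)$ and $\rho$ exceed $\epsilon$ at every depth up to $n\log\log(1/\epsilon)-O(1)$.*

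*Proof* Let $c=(1,\dots,1)$ and $B^0=\prod_{i=1}^n[-\eta_i,1]$, where $\eta_i=1/(4^{n+i-1}-1)$. Indices of coordinates are taken modulo $n$.

- In scenario 1, $x$ must lie on a segment $\{-te_i:t\ge0\}\cap B^0$ at no recourse cost, or equal a point $v_i=e_i+e_{i+1}/4$ at recourse cost $-3/2$.
- In scenario 2, $x$ must equal $0$ or lie on a segment $\{e_{i+1}/4-te_i:t\ge0\}\cap B^0$, at no recourse cost.

Each alternative is a box. One binary variable per alternative gives a formulation with at most one continuous variable per constraint. The only point feasible in both scenarios is $0$, so $z^*=0$.

Consider a node $\prod_m[-\eta_m,1]$ in which $\eta:=\eta_i\le1/15$ and $\eta_m\le\eta/4$ for $m\ne i$. Set $\lambda_i=1/2$ and $\lambda_m=1-2\eta$ for $m\ne i$. The scenario means agree, so the objective of (2) is unchanged if we charge $\lambda^Tx$ plus half the recourse cost to the columns of scenario 1, and $(c-\lambda)^Tx$ to those of scenario 2.

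In scenario 1 the charge is $-\eta/2$ at $-\eta e_i$ and at $v_i$, and it is larger on the rest of segment $i$. For $m\ne i$, it is at least $-\eta/4$ on segment $m$ and at least $3/8-2\eta>0$ at $v_m$.

In scenario 2 the charge is $0$ at the origin and $(\eta-t)/2$ on segment $i$. On segment $m\ne i$ it is at least $\eta/2-2\eta\eta_m>0$.

Thus $z(B)\ge-\eta/2$. Equality holds exactly when scenario 1 uses only $-\eta e_i$ and $v_i$, and scenario 2 uses only $0$ and $e_{i+1}/4-\eta e_i$. Equating the means in coordinate $i+1$ gives the two second columns a common weight $\tau$. Coordinate $i$ then gives $\tau=\eta/(1+2\eta)$. Hence

$$
z(B)=-\frac\eta2,\qquad \hat x_i=-\frac{\eta^2}{1+2\eta},\qquad \rho_i=\tau(1-\tau)(1+2\eta),\qquad \rho_{i+1}=\frac{\tau(1-\tau)}2 ,
$$

and the other dispersions vanish. The rule branches on $x_i$, and $\rho\ge\eta/2$. In the child containing $0$, the number $1+1/\eta_i$ is squared.

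The exponents $\log_4(1+1/\eta_m)$ start at $n,\dots,2n-1$, and each step doubles the smallest. They remain distinct integers, so the conditions on the node persist. At depth $k=qn+s$ with $0\le s<n$, the smallest exponent is $(n+s)2^q<2n\,2^{k/n}$. So $\eta>4^{-2n2^{k/n}}$, which proves the claim. □

### 5.3 Coupling Constraint and Bisection

Assumption B cannot be dropped from Theorem 2. Minimize $-x_1-x_2$ over $[0,1]^2$. Scenario 1 requires $x_1\le y$ and $x_2\le1-y$ with $y$ binary, and scenario 2 requires $x_1=x_2$. The only feasible first-stage point is $0$.

On $[0,a]\times[0,b]$ the master solution is $(t,t)$, where $1/t=1/a+1/b$. The columns of scenario 1 are $(a,0)$ and $(0,b)$, and they contribute $t^2/b$ to $\rho_1$ and $t^2/a$ to $\rho_2$. Scenario 2 contributes equally to both. So the longer side is cut, and the gap at depth $k$ is $2/F_{k+3}$. The depth bound of Theorem 1 is therefore tight. Table 1 compares this sequence with that of Proposition 3.

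**Table 1** Gap at the node of depth $k$ containing the optimum

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Capacity problem | 0.5 | 0.15 | 0.017 | $6.1\cdot10^{-4}$ | $2.5\cdot10^{-6}$ | $3.8\cdot10^{-10}$ |
| Coupled problem | 1 | 0.67 | 0.40 | 0.25 | 0.15 | 0.095 |

The superlinear rate also depends on the branching point. Take $x\in[0,1]$ with $f_1=-2|x-1/3|$ and $f_2=4|x-1/3|$. This problem is decoupled, with $x^*=1/3$ and $z^*=0$. The dyadic interval of length $2^{-k}$ containing $x^*$ is divided by it in the ratio $1:2$. Use the two endpoints as columns of scenario 1 and $x^*$ as the column of scenario 2. This gives $z(B)\le-\frac49\,2^{-k}$, so midpoint bisection needs depth at least $\log(1/\epsilon)-O(1)$.

## 6 Summary and Directions of Future Work

With exact node bounds and a unique optimal first-stage solution, dispersion branching converges at least linearly. On decoupled problems it need not terminate, but it converges superlinearly. The reason is that cutting at the master solution and selecting the largest dispersion together produce the secant inequality (8). With pure integer recourse, nonzero costs, and $n\ge2$, the worst-case order on decoupled problems is exactly $2^{1/n}$. Several questions remain open.

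- Under Assumptions A and B with $n\ge2$, the worst-case order lies between $\varphi^{1/n}$ and $2^{1/n}$. We do not know its value, or whether the exponent $n$ in the node bounds of Theorems 1 and 2 can be lowered.
- The multiperiod `dcap` model [1] tested in [11] sums capacities over periods and is not decoupled. Branching on the dispersion of such sums may restore a superlinear rate.
- Our analysis assumes that (2) is solved exactly. It would be useful to know how accurate the bundle method must be to preserve (8).
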